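# SHARP DIMENSION THRESHOLDS FOR INFERENCE IN THE TWO-WAY SEMILINEAR MODEL WITH INDEPENDENT ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the two-way semilinear model, the effects of $J$ genes are estimated together with one normalization curve for each of $n$ arrays, each curve being fitted from a space of dimension $K$. Huang and Zhang (2005) justified normal and chi-square inference for $K=o(n)$. We determine how large $K$ can be, for fixed or growing $n\ge2$. We assume normal errors, mutually independent arrays with exchangeable intensities, vanishing approximation error, and that $K/J$ and the array leverages stay away from one. For nondegenerate designs with finitely many covariate values, the normal approximation for single genes is valid for all approximation spaces and all gene effects if and only if $J\{(K-1)/(J-1)\}^m\to0$. Here $m$ is the smallest number of arrays whose removal makes the design singular. For a direct comparison with fixed $n$, this reads $K=o(J^{1-1/n})$. Within this range, and under conditions on the bias, the chi-square ball for all gene effects has nominal coverage if and only if $n\to\infty$ and $K=o(n\sqrt J)$, while a recentered and rescaled ball is valid throughout. For direct comparisons with $K=O(n+\sqrt J)$, the bias conditions require only that the approximation error tend to zero.

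**Key words and phrases:** Confidence region, identifiability, microarray, normalization, products of projections, semiparametric regression.

## 1. Introduction

A two-color microarray reports, for each gene, a log-ratio of intensities that is distorted by an unknown function of the overall intensity. The distortion changes from array to array and has to be estimated from the same measurements as the gene effects. A flexible fit removes more of the distortion, but leaves less information about the genes. This paper is about how much flexibility the data can support.

The two-way semilinear model (TW-SLM) treats the two estimation problems jointly. Huang and Zhang (2005) studied its least squares estimator with $J$ genes, $n$ arrays and arbitrary approximation spaces of dimension $K$. Their Theorem 1 gives a normal approximation for each gene and chi-square approximations for the whole matrix of effects. For bounded nondegenerate covariates, the part of that theorem on single genes and on confidence balls needs $K=o(n)$. The chi-square statements also need a mean squared approximation error of order $o(J^{-1/2})$. Huang, Wang and Zhang (2005) developed a companion theory that admits fixed $n\ge2$; to our knowledge it does not go beyond dimensions of order $\sqrt J$. Fan, Peng and Huang (2005) analyzed a related model with replication inside arrays, and Kosorok and Ma (2007) studied the effect of normalization on marginal tests. With step functions as bases, the TW-SLM is a fixed-effects model on a network, a setting in which Jochmans and Weidner (2019) related precision to connectivity.

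We assume normal errors, mutually independent arrays and exchangeable intensities, and we keep $K/J$ and the array leverages away from one. For nondegenerate designs with finitely many covariate values, we obtain three conclusions.

First, when the approximation error vanishes, the exact condition for inference about single genes, over all approximation spaces, is $J\kappa^m\to0$. Here $\kappa=(K-1)/(J-1)$, and $m$ is the smallest number of arrays whose removal makes the design singular. In a direct comparison, three arrays allow $K=o(J^{2/3})$, four allow $K=o(J^{3/4})$, and a sufficiently large multiple of $\log J$ arrays allows $K$ proportional to $J$.

Second, the confidence balls have a threshold of their own. Within the above range, and when the bias is negligible, the chi-square calibration is correct exactly when $n\to\infty$ and $K=o(n\sqrt J)$. We compute the coverage when it is not, and give a correction that is valid in the whole range.

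Third, in designs with equal leverages the leading bias in the quadratic loss cancels the leading bias in the variance estimator. This weakens the smoothness requirement. For $K=O(n+\sqrt J)$, no rate of approximation is needed.

We also give sufficient conditions for general covariates, and for bases that spread their leverage evenly over the genes. One of our assumptions is stronger than in Huang and Zhang (2005), who need only pairwise independence of the arrays. We show by example that the new threshold fails under pairwise independence.

Huang and Zhang control the information operator by showing that it is close to its mean in Hilbert–Schmidt norm. In our range it need not be close to its mean even in operator norm. We bound its smallest eigenvalue through products of the projections belonging to different arrays. The deterministic inequality behind this step is familiar from noncommutative union bounds (Sen (2012), Gao (2015)). Centering a quadratic form at a trace is standard in models with many parameters (see Kline, Saggio and Sølvsten (2020)). So is allowing for the variability of the variance estimator (Akritas and Arnold (2000), Anatolyev (2012)).

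## 2. The Model and Its Sampling Assumptions

The data from array $i$ satisfy

$$y_i=\beta z_i+f_i(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

Here $y_i,x_i\in\mathbb R^J$ hold the log-ratios and the average log-intensities, and the curve $f_i$ acts coordinatewise. The covariates $z_i\in\mathbb R^d$ are deterministic. The $J\times d$ matrix $\beta$ has rows $\beta_j'$ that sum to zero. A direct comparison corresponds to $d=1$ and $z_i=1$. The curve $f_i$ is fitted from a linear space $S_i$ that contains the constants.

**Condition A.** *The vectors $x_1,\dots,x_n$ are mutually independent, and each has exchangeable coordinates. The space $S_i$ depends on the data only through the $z$'s and the unordered coordinates of $x_i$. Given $X=(x_1,\dots,x_n)$, the errors are i.i.d. $N(0,\sigma^2)$.*

All limits are taken as $J\to\infty$ with $d$ and $\sigma>0$ fixed. The number $n\ge2$, the covariates, the curves and the spaces may depend on $J$.

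Throughout, we condition on the unordered coordinates of every $x_i$. The $x_i$ are then independent uniform permutations of fixed vectors, and the dimensions, leverages and approximation errors defined below are constants. If our numerical hypotheses hold only in probability, the sufficiency statements hold unconditionally, by passing to almost surely convergent subsequences and using dominated convergence.

Put $N=J-1$. Let $\mathcal H\subset\mathbb R^J$ be the orthogonal complement of the vector $\mathbf 1$ of ones, and let $\Omega$ be the space of $J\times d$ matrices with columns in $\mathcal H$. Tensor products act on $\Omega$ by $(A\otimes M)\beta=A\beta M'$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt norm and inner product.

## 3. Least Squares Estimation and the Standardized Information Operator

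Let $V_i=\{f(x_i):f\in S_i\}$ and $K_i=\dim V_i$. Let $P_i$ and $Q_i$ be the orthogonal projections onto $V_i^\perp$ and $V_i\cap\mathcal H$, so that $P_i+Q_i=I$ on $\mathcal H$. The information operator on $\Omega$ and the least squares estimators are

$$\Lambda=\sum_iP_i\otimes z_iz_i',\qquad \widehat\beta=\Lambda^{+}\sum_iP_iy_iz_i',\qquad \widehat f_i(x_i)=(I_J-P_i)(y_i-\widehat\beta z_i),$$

$$\widehat\sigma^2=\frac{\sum_i\|P_i(y_i-\widehat\beta z_i)\|^2}{nJ-\sum_iK_i-\operatorname{rank}\Lambda},$$

where $\Lambda^+$ is the Moore–Penrose inverse. Define

$$\kappa_i=\frac{K_i-1}{N},\qquad \Sigma=\sum_i(1-\kappa_i)z_iz_i',\qquad w_i=\Sigma^{-1/2}z_i,\qquad h_i=\|w_i\|^2 .$$

The matrix $\Sigma$ is the $\widehat\Sigma_{J,n}$ of Huang and Zhang (2005), and we call $h_i$ the leverage of array $i$. Write $\kappa=\max_i\kappa_i$ and $h=\max_ih_i$.

**Condition B.** *The matrix $\Sigma$ is invertible, and $\max(\kappa,h)\le\kappa^*$ for a fixed $0<\kappa^*<1$.*

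The standardized information operator is

$$L=\sum_iP_i\otimes w_iw_i'. \tag{3.1}$$

It has mean $I$, and it is invertible exactly when $\Lambda$ is. Our results involve the quantities

$$H=\sum_ih_i^2,\qquad \Delta=\sum_i\kappa_ih_i^2,\qquad \tau=\min\Big(\sum_i\kappa_ih_i,\ \sqrt\Delta\Big),\qquad \nu=\sum_i(1-\kappa_i)(1-h_i).$$

Since $\sum_i(1-\kappa_i)h_i=d$, there are $N\nu$ residual degrees of freedom when $\Lambda$ is invertible. Approximation error is measured by

$$r_i=P_if_i(x_i),\qquad \rho_i^2=\frac{\|r_i\|^2}{J-K_i},\qquad \rho^2=\sum_i\Big(h_i+\frac1n\Big)\rho_i^2 .$$

We call the design *regular* if $\max_i\|z_i\|=O(1)$ and $\lambda_{\min}(\sum_iz_iz_i')/n$ is bounded away from zero. A regular design has *finite type* if all $z_i$ lie in a finite set $\mathcal Z$ that does not depend on $J$. Every fixed design of full rank has finite type. So do direct, reference and loop designs with comparable group sizes.

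For a regular design satisfying Condition B, we have $h\asymp H\asymp1/n$ and $\rho^2\asymp n^{-1}\sum_i\rho_i^2$. If also $K_i=K\ge2$ for all $i$, then

$$\Delta\asymp\frac{K}{nJ},\qquad \sqrt J\,\tau\asymp\min\Big(\frac K{\sqrt J},\sqrt{\frac Kn}\Big). \tag{3.2}$$

## 4. Limit Distributions and Normalization Error

This section states the results. Their proofs are in the Appendix.

### 4.1. Pivotal quantities and their thresholds

Let

$$q=\max_{a\in\mathbb R^d\setminus\{0\}}\ \prod_{i:\,a'z_i\ne0}\kappa_i,\qquad \ell=\max_{i,j}(Q_i)_{jj}.$$

**Condition C.** *At least one of the following holds.*

- (C1) *The design has finite type and $Jq\to0$.*
- (C2) *$J\kappa^{(1-\epsilon)/h}\to0$ for some fixed $0<\epsilon<1$.*
- (C3) *$\ell\log(nJ)\to0$.*
- (C4) *$J\Delta\to0$.*

Only (C3) involves the spaces other than through their dimensions. For step functions on $K$ bins with equal counts, $\ell\le K/J$, so (C3) allows $K=o(J/\log(nJ))$. For regular designs, (C2) holds for all $\kappa\le\kappa^*$ once $n$ exceeds a sufficiently large multiple of $\log J$. Condition (C4) covers the range studied by Huang and Zhang.

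The normal approximation for single genes is the statement

$$\sup_{\beta\in\Omega}\ \max_{j\le J}\ \sup_{\|a\|=1}\ \sup_t\Big|P\big\{a'\Sigma^{1/2}(\widehat\beta_j-\beta_j)\le t\widehat\sigma\big\}-\Phi(t)\Big|\to0. \tag{4.1}$$

For a nonzero, nonnegative definite $d\times d$ matrix $W$, put

$$T_W=\sum_j(\widehat\beta_j-\beta_j)'\Sigma^{1/2}W\Sigma^{1/2}(\widehat\beta_j-\beta_j),\qquad T_*=\sum_i\|P_i(\widehat\beta-\beta)z_i\|^2 .$$

The confidence balls of Huang and Zhang (2005) rest on the statements

$$P\big\{T_I\le\widehat\sigma^2\chi^2_{1-\alpha,Nd}\big\}\to1-\alpha, \tag{4.2}$$

$$\frac{T_{\Sigma^{-1}}/\widehat\sigma^2-N\operatorname{tr}\Sigma^{-1}}{\{2J\operatorname{tr}\Sigma^{-2}\}^{1/2}}\xrightarrow{D}N(0,1). \tag{4.3}$$

We use the observable center and scale

$$\theta_W=\operatorname{tr}\{(I\otimes W)L^{-1}\},\qquad s_W^2=2N\Big\{\operatorname{tr}W^2+\frac{(\operatorname{tr}W)^2}{\nu}\Big\}.$$

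The contributions of curve estimation and of approximation error are described by

$$\delta_W=N\sum_i\frac{\kappa_i(1-\kappa_i)h_i}{1-h_i}\,w_i'Ww_i,\qquad \mu_W=N\sum_i(1-\kappa_i)(w_i'Ww_i)(\rho_i^2-\widetilde\rho^{\,2}),$$

where $\widetilde\rho^{\,2}=\nu^{-1}\sum_i(1-\kappa_i)(1-h_i)\rho_i^2$. Let $\zeta_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1.** *Suppose Conditions A, B and C hold and $\rho\to0$. Then $\Lambda$ is invertible with probability tending to one, and the following statements hold uniformly in $\beta$.*

(i) *The approximation* (4.1) *holds if and only if $\Delta\to0$.*

(ii) *Suppose $\Delta\to0$ and $\sqrt J\,\tau\rho^2\to0$. For every sequence of nonzero, nonnegative definite matrices $W$,*

$$\frac{T_W-\widehat\sigma^2\theta_W-\mu_W}{\widehat\sigma^2s_W}\xrightarrow{D}N(0,1),\qquad \frac{T_*-\widehat\sigma^2Nd-\mu_I}{\widehat\sigma^2s_I}\xrightarrow{D}N(0,1), \tag{4.4}$$

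*and $\theta_W=N\operatorname{tr}W+\delta_W+o_P(\|W\|J\Delta)$.*

(iii) *Suppose the assumptions of* (ii) *hold, and fix $0<\alpha<1/2$. If $\mu_I=o(\sqrt J)$, then*

$$P\big\{T_I\le\widehat\sigma^2\chi^2_{1-\alpha,Nd}\big\}=\Phi\Big(\frac{\zeta_\alpha-\delta_I/\sqrt{2Nd}}{\sqrt{1+d/\nu}}\Big)+o(1), \tag{4.5}$$

*and* (4.2) *holds if and only if*

$$n\to\infty\quad\text{and}\quad\sqrt J\,\Delta\to0. \tag{4.6}$$

*If $\Sigma$ has bounded condition number and $\mu_W=o(\|W\|\sqrt J)$ for $W=\Sigma^{-1}$, then* (4.3) *is also equivalent to* (4.6).

Under the assumptions of (ii), the region

$$\{\beta:\ T_W\le\widehat\sigma^2(\theta_W+\zeta_\alpha s_W)\} \tag{4.7}$$

has limiting coverage $1-\alpha$ whenever $\mu_W=o(\|W\|\sqrt J)$. We always have $\mu_W=O(\|W\|J\rho^2)$. Moreover, $\mu_W=0$ if the $\rho_i$ are equal, and $\mu_I=0$ if the $h_i$ are equal, whatever the curves may be.

For mutually independent arrays, Theorem 1 contains Theorem 1(ii) of Huang and Zhang (2005). Their condition (4.9) implies $\sum_ih_i^2K_i\to0$ in probability, which gives $h\to0$, (C4) and (4.6). Their two smoothness conditions imply $\rho\to0$ and $\sqrt J\rho^2\to0$, respectively.

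The next theorem shows that the requirement $Jq\to0$ in (C1) cannot be relaxed.

**Theorem 2.** *Let the covariates and the integers $K_i\ge1$ satisfy Condition B, and suppose $\limsup Jq>0$. Let the intensities be i.i.d. uniform and let $f_i=0$. Then there are spaces of step functions, of dimensions $K_i$ and satisfying Condition A, with the following properties. Along a subsequence, with probability bounded away from zero, none of the vectors $\beta_j$ is estimable in the fitted linear model. Furthermore, for some sequence of parameters $\beta$, the pivot $\Sigma^{1/2}(\widehat\beta_1-\beta_1)/\widehat\sigma$ is not tight.*

Let $m=\min_{a\ne0}\#\{i:a'z_i\ne0\}$. This is the smallest number of arrays whose removal leaves covariates that do not span $\mathbb R^d$.

**Corollary 1.** *Consider a design of finite type with $K_i=K$ for all $i$, and assume Condition B. Then* (4.1) *holds for all intensities, spaces and curves satisfying Condition A and $\rho\to0$ if and only if*

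$$J\Big(\frac{K-1}{J-1}\Big)^m\to0 .$$

*For fixed $m$, this condition is $K=o(J^{1-1/m})$.*

In a direct comparison $m=n$. In a reference design $m$ is the size of the smallest group. For covariates in general position $m=n-d+1$.

**Corollary 2.** *Consider a direct comparison under Condition A, with $K_i=K$ and $\kappa$ bounded away from one. Suppose that $J\kappa^n\to0$ or* (C3) *holds, and that*

$$\Big\{1+\min\Big(\frac K{\sqrt J},\sqrt{\frac Kn}\Big)\Big\}\frac1n\sum_i\rho_i^2\to0. \tag{4.8}$$

*Then* (4.1) *holds and the region* (4.7) *has limiting coverage $1-\alpha$. For $\alpha<1/2$, formula* (4.5) *holds with $\nu=n(1-\kappa)-1$ and $\delta_I=(K-1)/\nu$, and each of* (4.2) *and* (4.3) *holds if and only if $n\to\infty$ and $K=o(n\sqrt J)$.*

The factor in braces in (4.8) is bounded when $K=O(n+\sqrt J)$. The corresponding factor in Huang and Zhang (2005) is $\sqrt J$.

### 4.2. Accuracy of normalization

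**Theorem 3.** *Suppose Conditions A, B and C hold and the design is regular. Then, for every sequence of indices $i\le n$,*

$$\frac1J\|\widehat f_i(x_i)-f_i(x_i)\|^2=O_P\Big(\rho_i^2+\frac{\rho^2}n+\frac{K_i}J\Big).$$

For example, suppose $\max_i\rho_i=O(K^{-\gamma})$ and $K_i=K\asymp J^{1/(2\gamma+1)}$. The bound is then the usual nonparametric rate $J^{-2\gamma/(2\gamma+1)}$. For a fixed design with $m\ge2$, condition (C1) holds as soon as $\gamma>1/\{2(m-1)\}$.

### 4.3. Bounds for the information operator

Two facts underlie these results. The smallest eigenvalue of $L$ is not too small, and small eigenvalues contribute little to the variance and the bias.

**Theorem 4.** *Assume Conditions A and B. There are constants $c,C>0$, depending only on $d$, $\kappa^*$ and, where they appear, $\mathcal Z$ and $\epsilon$, such that the following hold.*

(i) *If all $z_i$ lie in a finite set $\mathcal Z$, then $P\{\lambda_{\min}(\Lambda)<c\}\le CJq$.*

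(ii) *For $0<\epsilon<1$, $P\{\lambda_{\min}(L)<c\}\le dJ\kappa^{(1-\epsilon)/h}$.*

(iii) $P\{\lambda_{\min}(L)<c\}\le n^2J\exp(-c/\ell)$.

(iv) $P\{\lambda_{\min}(L)<1/2\}\le4J\Delta$.

*Consequently, under Condition C, $L$ is invertible with probability tending to one and*

$$\|L^{-1}\|=O_P(1/H). \tag{4.9}$$

Part (iv) is the argument of Huang and Zhang (2005). Parts (ii) and (iii) are applications of known matrix concentration inequalities. Condition C enters the proofs of Theorems 1 and 3 only through (4.9).

Put $D=I-L$ and $b=\sum_ir_iw_i'$.

**Proposition 1.** *Assume Conditions A and B, and let $0\preceq W\preceq I_d$. For each integer $p\ge1$,*

$$E\|D^p\|_2^2\le C_pN\Delta H^{p-1},\qquad E\|D^p(bW)\|_2^2\le C_pN\rho^2\Delta H^{p-1}. \tag{4.10}$$

*If* (4.9) *holds, then*

$$\|L^{-1}-I\|_2^2=O_P(N\Delta),\qquad \|(L^{-1}-I)(bW)\|_2^2=O_P(N\rho^2\Delta), \tag{4.11}$$

$$\theta_W=N\operatorname{tr}W+\delta_W+O_P\big(N\Delta^{3/2}+\sqrt N\Delta\big). \tag{4.12}$$

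## 5. Concluding Remarks

The two thresholds have different causes. The first is local: if the fitted curves interpolate one gene on too many arrays, identifiability is lost. The second is global: curve estimation slightly inflates the variances of the estimated effects, and the total inflation eventually exceeds the standard deviation of the chi-square statistic. The first problem can be avoided by choosing bases that satisfy (C3), and the second by using (4.7).

The threshold in Corollary 1 is a worst case over approximation spaces, and we have proved it exact only for designs of finite type. For continuous covariates a gap remains between (C2) and Theorem 2. We do not claim that the condition $\sqrt J\tau\rho^2\to0$ is necessary. Finally, the intensities of a gene are often correlated across arrays, and the thresholds under such dependence remain to be found.

## Appendix. Proofs

Write $G_i=Q_i-\kappa_iI$, regarded as an operator on $\mathcal H$, and $D_i=G_i\otimes w_iw_i'$. Since $\sum_i(1-\kappa_i)w_iw_i'=I_d$, we have $D=\sum_iD_i$. The pairs $(Q_i,r_i)$ are independent.

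An operator on $\mathcal H$ that commutes with all permutations is scalar, and the only invariant vector in $\mathcal H$ is zero. As in Proposition 1 of Huang and Zhang (2005), it follows that, on $\mathcal H$,

$$EQ_i=\kappa_iI,\qquad EG_i^2=\kappa_i(1-\kappa_i)I,\qquad Er_i=0,\qquad Er_ir_i'=\frac{\|r_i\|^2}{N}I. \tag{A.1}$$

We also use the deterministic relations

$$\operatorname{tr}G_i=0,\quad Q_ir_i=0,\quad \|r_i\|^2\le N\rho_i^2,\quad \|D_i\|\le h_i,\quad \|D_i\|_2^2=N\kappa_i(1-\kappa_i)h_i^2 .$$

Condition B gives $I_d\preceq\sum_iw_iw_i'\preceq I_d/(1-\kappa^*)$ and

$$\Delta\le H\le\sum_ih_i\le\frac d{1-\kappa^*},\qquad \Delta=O(\tau),\qquad (1-\kappa^*)^2n\le\nu\le n. \tag{A.2}$$

By (A.1), $E\|bW\|_2^2\le N\rho^2$ whenever $0\preceq W\preceq I_d$.

**Proof of Theorem 4.** (i) For $v\in\mathcal H$ and any indices $i_1,\dots,i_k$,

$$\|v-Q_{i_1}\cdots Q_{i_k}v\|^2\le\sum_{s=1}^k\|P_{i_s}v\|^2. \tag{A.3}$$

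This follows by induction from the orthogonal decomposition $v-Q_{i_1}u=P_{i_1}v+Q_{i_1}(v-u)$, with $u=Q_{i_2}\cdots Q_{i_k}v$.

For $t\in\mathcal Z$, let $R_t$ be the product, in a fixed order, of the $Q_i$ with $z_i=t$. An empty product is $I$. Given $\beta\in\Omega$, put $g=\langle\beta,\Lambda\beta\rangle^{1/2}$, so that $g^2=\sum_i\|P_i\beta z_i\|^2$. By (A.3),

$$\|(I-R_t)\beta t\|\le g. \tag{A.4}$$

A *word* is a possibly empty sequence $u=(t_1,\dots,t_k)$ of distinct elements of $\mathcal Z$. Set $R_u=R_{t_1}\cdots R_{t_k}$, which is a contraction. Call $u$ *terminal* if the elements of $\mathcal Z$ outside $u$ do not span $\mathbb R^d$.

If $u$ is not terminal, then $\|M\|_2\le C_1\max_{t\notin u}\|Mt\|$ for all $J\times d$ matrices $M$, where $C_1$ depends only on $\mathcal Z$. Take $M=R_u\beta$ and apply (A.4). For some $C_2\ge1$ depending only on $\mathcal Z$,

$$\|R_u\beta\|_2\le C_2\Big(\max_{t\notin u}\|R_{(u,t)}\beta\|_2+g\Big).$$

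Start from the empty word and iterate. Every branch reaches a terminal word in at most $k_0=|\mathcal Z|$ steps. Hence, simultaneously for all $\beta$,

$$\|\beta\|_2\le C_2^{k_0}\Big(\max_{u\text{ terminal}}\|R_u\|\,\|\beta\|_2+k_0g\Big). \tag{A.5}$$

If an operator $M$ on $\mathcal H$ is independent of $Q_i$, then (A.1) gives $E\|Q_iM\|_2^2=\kappa_iE\|M\|_2^2$. No array occurs twice in $R_u$, so

$$E\|R_u\|_2^2=N\prod_{i:\,z_i\in u}\kappa_i .$$

For terminal $u$, some $a\ne0$ is orthogonal to all elements of $\mathcal Z$ outside $u$. Thus $\{i:a'z_i\ne0\}\subset\{i:z_i\in u\}$, and the last product is at most $q$.

The number of words depends only on $\mathcal Z$. By Markov's inequality, the maximum in (A.5) is therefore at most $C_2^{-k_0}/2$ outside an event of probability at most $CJq$. Off that event, $\|\beta\|_2\le2k_0C_2^{k_0}g$ for all $\beta$. This proves (i).

(ii) We may assume $\kappa>0$, since otherwise $L=I$, and we may discard arrays with $w_i=0$. For independent symmetric matrices $X_i$ and $\eta>0$, Theorem 3.6 of Tropp (2012) gives

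$$P\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le t\Big\}\le e^{\eta t}\operatorname{tr}\exp\Big(\sum_i\log Ee^{-\eta X_i}\Big).$$

Take $X_i=P_i\otimes w_iw_i'$, which is $h_i$ times a projection. The function $\phi(x)=-\log\{\kappa+(1-\kappa)e^{-\eta x}\}$ is nonnegative and concave on $[0,\infty)$, with $\phi(0)=0$. By (A.1),

$$\log Ee^{-\eta X_i}=\frac{\log\{\kappa_i+(1-\kappa_i)e^{-\eta h_i}\}}{h_i}\,I\otimes w_iw_i'\preceq-\frac{\phi(h)}h\,I\otimes w_iw_i'.$$

Since $\sum_iw_iw_i'\succeq I_d$, we obtain

$$P\{\lambda_{\min}(L)\le t\}\le Nd\,e^{\eta t}(\kappa+e^{-\eta h})^{1/h}.$$

Choose $s>1$ with $1+(\kappa^*)^{s-1}\le(\kappa^*)^{-\epsilon/2}$. Set $e^{-\eta h}=\kappa^s$ and $t=\epsilon/(2s)$. The bound becomes $Nd\{\kappa^{1-\epsilon/2}(1+\kappa^{s-1})\}^{1/h}$, which is at most $Nd\,\kappa^{(1-\epsilon)/h}$.

(iii) We use Corollary 10.3 of Mackey, Jordan, Chen, Farrell and Tropp (2014). Let $A_{jl}$, $j,l\le J$, be symmetric matrices of order $k_1$ that sum to zero and have norms at most $a_1$. Put $a_2=\|\sum_{j,l}A_{jl}^2\|/J$. For a uniform permutation $\pi$ and an absolute constant $c_0>0$,

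$$P\Big\{\lambda_{\max}\Big(\sum_jA_{j\pi(j)}\Big)\ge t\Big\}\le k_1\exp\Big(-\frac{c_0t^2}{a_2+a_1t}\Big).$$

Write $Q_i=O_iO_i'$, where $O_i$ is a fixed matrix with $K_i-1$ orthonormal columns whose rows have been uniformly permuted. Its rows sum to zero and have squared norms at most $\ell$. For $i\ne k$, the matrix $O_i'O_k$ is distributed as $\sum_ju_jv_{\pi(j)}'$, where $u_j'$ and $v_l'$ are the unpermuted rows. Apply the inequality to

$$A_{jl}=\begin{pmatrix}0&u_jv_l'\\ v_lu_j'&0\end{pmatrix}.$$

Here $k_1\le2J$, we may take $a_1=\ell$, and $a_2\le\max(K_i-1,K_k-1)/J\le\ell$. With $t=(1-\kappa^*)^2/(2d)$, we find that $\max_{i\ne k}\|O_i'O_k\|\le t$ outside an event of probability at most $n^2J\exp(-c/\ell)$.

The operator $A=\sum_iQ_i\otimes w_iw_i'$ has the same norm as the Gram matrix with blocks $(w_i'w_k)O_i'O_k$. The diagonal blocks are $h_iI$, and off the exceptional event the others have norms at most $t\sqrt{h_ih_k}$. There, $\|A\|\le h+t\sum_ih_i\le(1+\kappa^*)/2$. Since $L\succeq I-A$, part (iii) follows.

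(iv) Apply Markov's inequality, using $E\|D\|_2^2=\sum_i\|D_i\|_2^2\le N\Delta$.

Under (C2), (C3) or (C4), we get $\|L^{-1}\|=O_P(1)$, and $H$ is bounded. Under (C1), we get $\|L^{-1}\|\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Lambda)=O_P(n)$, and $H=O(1/n)$. This proves (4.9). ∎

**Proof of Proposition 1.** Let $u_1,\dots,u_k\in\mathbb R^n$ be nonnegative vectors. Let $\sum^*$ run over the tuples $(i_1,\dots,i_k)$ in which no value occurs exactly once. Then

$$\sum\nolimits^*\prod_{s=1}^ku_s(i_s)\le C_k\prod_{s=1}^k\|u_s\|. \tag{A.6}$$

To see this, group the tuples by the partition of positions into blocks of equal values, and sum freely over the value of each block. Each block has at least two positions. Apply the Cauchy–Schwarz inequality to two of its factors, and bound every other factor by its Euclidean norm.

Expand $E\|D^p\|_2^2$ into the terms $E\operatorname{tr}(D_{l_1}\cdots D_{l_{2p}})$. By independence and (A.1), a term vanishes if some index occurs exactly once. Using Hilbert–Schmidt norms for the two end factors and operator norms for the others, we bound the absolute value of each term by

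$$N\big(h_{l_1}\sqrt{\kappa_{l_1}}\big)\big(h_{l_{2p}}\sqrt{\kappa_{l_{2p}}}\big)\prod_{s=2}^{2p-1}h_{l_s}. \tag{A.7}$$

Now (A.6) gives the first inequality in (4.10).

For the second, write $bW=\sum_ib_i$ with $b_i=r_i(Ww_i)'$, and expand into the terms $E\langle b_i,D_{l_1}\cdots D_{l_{2p}}b_k\rangle$. Again a term vanishes if one of its $2p+2$ indices occurs exactly once.

We have $E\|G_lr_i\|^2\le\kappa_l\|r_i\|^2$ for all $l$ and $i$. This follows from (A.1) if $l\ne i$, and from $G_ir_i=-\kappa_ir_i$ if $l=i$. Hence

$$E\|D_lb_i\|_2^2\le N\kappa_lh_l^2\,h_i\rho_i^2 .$$

By the Cauchy–Schwarz inequality, each term is bounded by (A.7) times $(\sqrt{h_i}\rho_i)(\sqrt{h_k}\rho_k)$. Another application of (A.6) completes the proof of (4.10).

The identity $L^{-1}-I=D+D^2+L^{-1}D^3$, together with (4.9) and (4.10) for $p=1,2,3$, gives (4.11).

For (4.12), write $\mathbf W=I\otimes W$. Since $L^{-1}=I+D+DL^{-1}D$ and $\operatorname{tr}(\mathbf WD)=0$,

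$$\theta_W-N\operatorname{tr}W=\operatorname{tr}(\mathbf WDL^{-1}D). \tag{A.8}$$

Let $Y=\sum_kD_k/(1-h_k)$. Direct multiplication gives $LY=D-R$, where

$$R=\sum_k\frac{D_k^2-h_kD_k}{1-h_k}+\sum_{i\ne k}\frac{D_iD_k}{1-h_k}.$$

From $G_k^2-G_k=\kappa_k\{(1-\kappa_k)I-2G_k\}$ we get $\|D_k^2-h_kD_k\|\le3\kappa_kh_k^2$. The first sum therefore has Hilbert–Schmidt norm $O(\sqrt N\Delta)$. In the second sum, terms belonging to different unordered pairs are orthogonal in mean square, and $E\|D_iD_k\|_2^2\le N\kappa_i\kappa_kh_i^2h_k^2$. Thus $\|R\|_2=O_P(\sqrt N\Delta)$.

Since $L^{-1}D=Y+L^{-1}R$ and $DL^{-1}=L^{-1}-I$, we obtain from (4.11) that

$$\operatorname{tr}(\mathbf WDL^{-1}D)=\operatorname{tr}(\mathbf WDY)+O_P(N\Delta^{3/2}).$$

The diagonal terms of $\operatorname{tr}(\mathbf WDY)$ sum to $\delta_W$. The other terms are

$$\operatorname{tr}(G_iG_k)\,\frac{(w_i'w_k)(w_k'Ww_i)}{1-h_k},\qquad i\ne k .$$

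Under conjugation by permutations, the symmetric operators on $\mathcal H$ with trace zero split into two inequivalent, absolutely irreducible representations. Their dimensions are $J-1$ and $J(J-3)/2$ (Fulton and Harris (1991), Exercise 4.19). Both are at least $N$ when $J\ge5$, so Schur's orthogonality relations give

$$E\{\operatorname{tr}(G_iG_k)\}^2\le\frac{\|G_i\|_2^2\|G_k\|_2^2}{N}\le N\kappa_i\kappa_k . \tag{A.9}$$

These traces have mean zero and are uncorrelated across unordered pairs. The off-diagonal sum is therefore $O_P(\sqrt N\Delta)$, and (4.12) follows. ∎

**Proof of Theorem 1.** By Theorem 4, we may work on the event that $L$ is invertible. This event depends only on $X$ and is invariant under relabeling of the genes. On it, $\widehat\beta-\beta$ and $\widehat\sigma$ do not involve $\beta$, which accounts for the uniformity in $\beta$.

*Step 1: representation.* The normal equations give

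$$U:=(\widehat\beta-\beta)\Sigma^{1/2}=\sigma L^{-1/2}Z+B,$$

where $Z=\sigma^{-1}L^{-1/2}\sum_iP_i\varepsilon_iw_i'$ and $B=L^{-1}b$. By (4.11),

$$\|B-b\|_2^2=O_P(N\rho^2\Delta),\qquad \|B\|_2^2=O_P(N\rho^2). \tag{A.10}$$

The map $M\mapsto(P_i(L^{-1/2}M)w_i)_{i\le n}$ is an isometry from $\Omega$ into $\mathbb R^{nJ}$. Its range is the orthogonal complement of $V_1\times\dots\times V_n$ within the space of fitted values. Its adjoint sends $\varepsilon=(\varepsilon_i)$ to $\sigma Z$ and $r=(r_i)$ to $L^{-1/2}b$.

Let $\mathcal R$ be the residual projection and put $\chi=\|\mathcal R\varepsilon\|^2/\sigma^2$. Given $X$, the matrix $Z$ is standard normal in $\Omega$, and $\chi$ is an independent $\chi^2_{N\nu}$ variable. Moreover,

$$N\nu\widehat\sigma^2=\sigma^2\chi+2\langle\mathcal Rr,\varepsilon\rangle+\|\mathcal Rr\|^2,\qquad \|\mathcal Rr\|^2=\sum_i\|r_i\|^2-\langle b,B\rangle. \tag{A.11}$$

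We have $\|\mathcal Rr\|^2\le Nn\rho^2$, so the middle term is $O_P(\sqrt{Nn}\,\rho)$. Since $\nu\asymp n$,

$$\widehat\sigma^2-\sigma^2=O_P(N^{-1/2}+\rho^2). \tag{A.12}$$

Put $F=L^{-1/2}-I$. For $x>0$, both $|x-1|$ and $(x-1)^2$ are at most $|x^2-1|$. Hence

$$\max(\|F\|_2,\|F^2\|_2)\le\|L^{-1}-I\|_2=O_P(\sqrt{N\Delta}). \tag{A.13}$$

*Step 2: part* (i). Let $e_j$ be the $j$th coordinate vector. As in Huang and Zhang (2005), we use the fact that a random matrix $M$ with exchangeable rows satisfies

$$E\min(1,\|M'e_j\|^2)\le E\min(1,\|M\|_2^2/J). \tag{A.14}$$

Both $B$ and $U-\sigma Z=\sigma FZ+B$, set to zero when $L$ is singular, have exchangeable rows. Indeed, they are equivariant under a common permutation of the genes in all arrays, and such a permutation preserves the law of $(X,\varepsilon)$.

Suppose $\Delta\to0$. By (A.10) and (A.13), $\|U-\sigma Z\|_2^2=o_P(J)$. Then (A.12) and (A.14) show that $U'e_j/\widehat\sigma-Z'e_j\to0$ in probability, uniformly in $j$. Since $Z'e_j\sim N(0,(1-1/J)I_d)$, statement (4.1) follows.

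Conversely, suppose (4.1) holds while $\Delta\ge c>0$ along a subsequence. There $H\ge c$, so $\|L^{-1}\|=O_P(1)$. Let $M_j$ be the covariance matrix of $(L^{-1/2}Z)'e_j$ given $X$. By (A.10) and (A.14), we still have $B'e_1=o_P(1)$. Thus (4.1) and (A.12) imply

$$E\exp(-t^2a'M_1a/2)\to e^{-t^2/2}$$

for all real $t$ and unit vectors $a$. It follows that $a'M_1a\to1$, and hence $\operatorname{tr}M_1\to d$, in probability. The $M_j$ are exchangeable and $\|M_j\|\le\|L^{-1}\|$. Therefore

$$\operatorname{tr}L^{-1}=\sum_j\operatorname{tr}M_j=Nd+o_P(N).$$

On the other hand, $L\preceq I/(1-\kappa^*)$, so (A.8) and (A.9) give

$$\operatorname{tr}L^{-1}-Nd\ge(1-\kappa^*)\|D\|_2^2\ge(1-\kappa^*)^2N\Delta-O_P(\sqrt N).$$

This contradiction proves (i).

*Step 3: the bias in quadratic forms.* Assume now the conditions of (ii), and rescale $W$ so that $\|W\|=1$. Put $\omega_W=\sum_i\|r_i\|^2w_i'Ww_i$. Then

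$$\langle b,bW\rangle-\omega_W=2\sum_{i<k}(r_i'r_k)\,w_i'Ww_k=O_P(\sqrt N\rho^2),$$

because the summands are centered and uncorrelated, and $E(r_i'r_k)^2\le N\rho_i^2\rho_k^2$.

We claim that

$$\langle bW,Db\rangle=O_P(N\rho^2\tau). \tag{A.15}$$

The Cauchy–Schwarz inequality and (4.10) give this with $\sqrt\Delta$ in place of $\tau$. For the other bound, write $D=A-EA$ with $A=\sum_kQ_k\otimes w_kw_k'\succeq0$. We have $\|EA\|\le\sum_k\kappa_kh_k$. Since $Q_kr_k=0$,

$$E\langle bW,A(bW)\rangle=\sum_k\kappa_k\sum_{i\ne k}\|r_i\|^2(w_i'Ww_k)^2\le N\rho^2\sum_k\kappa_kh_k,$$

and the same holds with $W=I_d$. The Cauchy–Schwarz inequality for the form defined by $A$ now gives (A.15).

Next, $B-b=Db+D(B-b)$. By (4.10), (A.10) and (A.15),

$$\langle bW,B-b\rangle=\langle bW,Db\rangle+\langle D(bW),B-b\rangle=O_P\{N\rho^2(\tau+\Delta)\}=o_P(\sqrt N).$$

Also $\|B-b\|_2^2=o_P(\sqrt N)$. Consequently,

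$$\langle B,BW\rangle=\omega_W+o_P(\sqrt N),\qquad \langle b,B\rangle=\omega_I+o_P(\sqrt N). \tag{A.16}$$

Since $\sum_i\|r_i\|^2-\omega_I=N\nu\widetilde\rho^{\,2}$, equation (A.11) yields

$$\widehat\sigma^2=\frac{\sigma^2\chi}{N\nu}+\widetilde\rho^{\,2}+o_P(N^{-1/2}). \tag{A.17}$$

*Step 4: part* (ii). We have

$$T_W=\sigma^2\langle Z,L^{-1/2}\mathbf WL^{-1/2}Z\rangle+2\sigma\langle Z,L^{-1/2}(BW)\rangle+\langle B,BW\rangle .$$

The operator

$$M=L^{-1/2}\mathbf WL^{-1/2}-\mathbf W=F\mathbf W+\mathbf WF+F\mathbf WF$$

has trace $\theta_W-N\operatorname{tr}W$. Because $0\preceq F\mathbf WF\preceq F^2$, (A.13) gives $\|M\|_2=o_P(\sqrt N)$. The conditional variance of $\langle Z,MZ\rangle$ is $2\|M\|_2^2$, so $\langle Z,MZ\rangle=\operatorname{tr}M+o_P(\sqrt N)$.

For the cross term, (4.9), (4.11) and $\Delta\le H$ give

$$\|L^{-1/2}(BW)\|_2^2\le2\|bW\|_2\|L^{-1}(bW)\|_2+2\|L^{-1}\|\,\|B-b\|_2^2=O_P(N\rho^2).$$

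The cross term is therefore $o_P(\sqrt N)$, and with (A.16),

$$T_W=\sigma^2\langle Z,ZW\rangle+\sigma^2(\theta_W-N\operatorname{tr}W)+\omega_W+o_P(\sqrt N).$$

By (4.12) and (A.12),

$$(\widehat\sigma^2-\sigma^2)(\theta_W-N\operatorname{tr}W)=O_P(\sqrt N\Delta+N\rho^2\Delta)=o_P(\sqrt N).$$

Combine these with (A.17) and the identity $\mu_W=\omega_W-N\widetilde\rho^{\,2}\operatorname{tr}W$ to obtain

$$T_W-\widehat\sigma^2\theta_W-\mu_W=\sigma^2\Big\{\langle Z,ZW\rangle-\frac{\operatorname{tr}W}{\nu}\chi\Big\}+o_P(\sqrt N). \tag{A.18}$$

The expression in braces is a linear combination of independent $\chi_1^2$ variables with bounded coefficients. It has mean zero and variance $s_W^2\ge2N$. Lyapunov's theorem gives the first limit in (4.4).

For the second limit, $T_*=\|\sigma Z+L^{-1/2}b\|_2^2$ and $\|L^{-1/2}b\|_2^2=\langle b,B\rangle=O_P(N\rho^2)$. By (A.16), $T_*=\sigma^2\|Z\|_2^2+\omega_I+o_P(\sqrt N)$. Thus, by (A.17), $T_*-\widehat\sigma^2Nd-\mu_I$ equals the right side of (A.18) with $W=I_d$. The expansion of $\theta_W$ follows from (4.12).

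*Step 5: part* (iii). Suppose $W$ has bounded condition number and $\mu_W=o(\|W\|\sqrt J)$. Condition B gives $\delta_W\asymp\|W\|N\Delta$. By part (ii),

$$\frac{T_W/\widehat\sigma^2-N\operatorname{tr}W}{(2N\operatorname{tr}W^2)^{1/2}}=\frac{\delta_W\{1+o_P(1)\}}{(2N\operatorname{tr}W^2)^{1/2}}+\Big\{1+\frac{(\operatorname{tr}W)^2}{\nu\operatorname{tr}W^2}\Big\}^{1/2}\xi,$$

where $\xi\xrightarrow{D}N(0,1)$. The deterministic shift is nonnegative and of exact order $\sqrt J\Delta$. The quantity in the last braces exceeds one by a term of exact order $1/n$.

Pass to subsequences along which both converge, the shift possibly to infinity. For $W=I_d$, the expansion $\chi^2_{1-\alpha,Nd}=Nd+\sqrt{2Nd}\{\zeta_\alpha+o(1)\}$ gives (4.5). Because $\zeta_\alpha>0$, the coverage tends to $1-\alpha$ exactly when the shift and the excess variance both vanish, which is (4.6). For $W=\Sigma^{-1}$, the limit is standard normal under exactly the same conditions. ∎

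**Proof of Theorem 2.** Let $\mathcal A_i$ be the set of genes with the $K_i-1$ smallest intensities on array $i$. Let $S_i$ consist of the step functions with one bin for each of these intensities and one bin for all the others. Then

$$V_i=\operatorname{span}(\mathbf 1,\ e_j:j\in\mathcal A_i),$$

and the $\mathcal A_i$ are independent uniform subsets of the given sizes.

Restrict attention to a subsequence along which $Jq\ge c>0$. Let $a$ attain the maximum in the definition of $q$, and put $\mathcal I=\{i:a'z_i\ne0\}$. Since $(\kappa^*)^{|\mathcal I|}\ge c/J$, we have $|\mathcal I|=O(\log J)$. The number $M$ of genes in $\bigcap_{i\in\mathcal I}\mathcal A_i$ satisfies

$$EM=Jq(1-1/J)^{|\mathcal I|}\ge c-o(1),$$

$$E\{M(M-1)\}=J(J-1)\prod_{i\in\mathcal I}\frac{(K_i-1)(K_i-2)}{J(J-1)}\le(EM)^2.$$

Hence $P(M>0)\ge EM/(1+EM)$, which is bounded away from zero.

If gene $l$ lies in the intersection, then $(e_l-\mathbf 1/J)a'$ belongs to $\ker\Lambda$. Every row of this matrix is nonzero, so no $\beta_j$ is estimable.

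Let $\mathcal N$ be the orthogonal projection onto $\ker\Lambda$. Then

$$\widehat\beta-\beta=-\mathcal N\beta+\Lambda^+\sum_iP_i\varepsilon_iz_i',$$

while $\widehat\sigma$ does not depend on $\beta$. On $\{M>0\}$, the linear map $\beta\mapsto(\mathcal N\beta)'e_1$ is nonzero. For fixed $J$ only finitely many such maps occur, so some $\beta^0\in\Omega$ lies outside all their kernels. Take $\beta=t_J\beta^0$ with $t_J$ sufficiently large. The norm of the pivot then exceeds $J$ with probability at least $P(M>0)/2$. ∎

**Remark.** Mutual independence cannot be replaced by pairwise independence in Corollary 1. Consider a direct comparison with $n=3$, $3K\le J$ and the spaces just constructed. Keep $\mathcal A_1$ and $\mathcal A_2$ independent. Form $\mathcal A_3$ by completing $\mathcal A_1\cap\mathcal A_2$ with uniformly chosen genes from outside $\mathcal A_1\cup\mathcal A_2$.

Each pair of sets has a permutation-invariant law, and all pairs have the same intersection. Hence all pairs have the same law, and the sets are pairwise independent. Drawing each $x_i$ independently from its conditional law given $\mathcal A_i$ produces pairwise independent arrays. Yet the three sets share a gene with probability bounded away from zero when $K\asymp\sqrt J$. The last part of the preceding proof then shows that (4.1) fails, although $K=o(J^{2/3})$.

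**Proof of Corollaries 1 and 2.** With a common dimension, $q=\kappa^m$. Necessity in Corollary 1 is Theorem 2. Conversely, if $J\kappa^m\to0$, then (C1) holds, and eventually $\kappa\le J^{-1/m}\le J^{-1/n}$. Hence

$$\Delta=O(\kappa/n)=O(J^{-1/n}/n)=O(1/\log J),$$

and Theorem 1(i) applies. Condition B forces $m\ge2$, since an array whose removal makes the design singular has $(1-\kappa_i)h_i=1$. This gives the stated form of the condition for fixed $m$.

In Corollary 2, $h_i=1/\{n(1-\kappa)\}$ for every $i$, so $\mu_W=0$. Under either hypothesis, $\kappa\to0$ along any subsequence on which $n$ is bounded. Therefore $\limsup h\le1/2$ and $\Delta=\kappa/\{n(1-\kappa)^2\}\to0$. Conditions B and C thus hold for large $J$. By (3.2), assumption (4.8) gives $\rho\to0$ and $\sqrt J\tau\rho^2\to0$. Finally, $\delta_I=N\kappa h/(1-h)=(K-1)/\nu$. The claims follow from Theorem 1. ∎

**Proof of Theorem 3.** When $L$ is invertible, the notation of Step 1 gives

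$$\widehat f_i(x_i)-f_i(x_i)=-r_i+(I_J-P_i)\varepsilon_i-Q_iBw_i-\sigma Q_i(L^{-1/2}Z)w_i .$$

The first term has squared norm at most $J\rho_i^2$, and the second has expected squared norm $\sigma^2K_i$. By (A.10), whose proof does not use $\rho\to0$, the third has squared norm $O_P(h_iJ\rho^2)=O_P(J\rho^2/n)$. Given $X$, the fourth has expected squared norm

$$\sigma^2\operatorname{tr}\{(Q_i\otimes w_iw_i')L^{-1}\}\le\sigma^2h_iK_i\|L^{-1}\|=O_P(K_i),$$

by (4.9) and $h\asymp H$. Adding the four bounds completes the proof. ∎
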